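# Recovering Single-Crossing Preferences From Faulty Approval Ballots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether approval ballots can be explained by single-crossing rankings is decidable in polynomial time, but one wrong entry can turn the answer negative. We study how to recover single-crossing preferences from ballots that contain faults. When the order of the voters (or of the candidates) is given, we approximate the least number of entries that have to be corrected within a polylogarithmic factor, in randomized polynomial time and with no assumption on the errors. Computing this number exactly is NP-hard. When no order is given, we prove weaker guarantees. If a fraction $\delta$ of the entries is missing and the rest are correct, changing an $\tilde O(\sqrt\delta)$ fraction suffices. If every entry is flipped independently with a known constant probability below $1/2$, we recover all but an $\tilde O(\min(m,n)^{-1/4})$ fraction of the sincere entries, for $m$ candidates and $n$ voters.

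## 1 Introduction

An electorate is single-crossing if the voters can be placed on an axis along which the preference between any two candidates changes at most once. Such electorates have transitive majorities and admit efficient algorithms for several otherwise hard voting rules. Approval ballots reveal only part of each ranking, so Elkind and Lackner [10] call them *possibly single-crossing* (PSC) if some single-crossing rankings could have produced them. Constantinescu and Wattenhofer [6] showed that this property can be recognized in polynomial time. They ask how to recover nearly single-crossing preferences when their algorithm rejects.

Rejection is the outcome one should expect in practice, because voters overlook candidates and mark the wrong box. The direct measure of such faults is the number of entries to be corrected. This measure is difficult to handle even when the axis is known, say from the voters' incomes or positions in a legislature. A violation of the single-crossing property involves just three voters and two candidates, so violations are easy to list. However, correcting one entry can create new violations, whose correction creates further ones. It is not evident that a profile whose violations all pass through a few entries is close to any PSC profile.

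**Our Contribution.** We show that it is. Consider $m$ candidates and $n$ voters on a given axis. If $B$ entries meet all violations, then $O(B\log^{14}m\log n)$ corrections make the profile PSC along this axis, and they can be found efficiently (Theorem 9). This yields our main result, a polylogarithmic approximation of the least number of corrections along a given axis (Theorem 10). The errors may be arbitrary in number and position. The same holds if an order of the candidates is given instead. In Appendix A, we show that the exact problem is NP-hard.

We then consider an unknown axis, where we do not obtain an approximation ratio. If a fraction $\delta$ of the entries of a PSC profile is left blank, we compute a PSC profile that contradicts the given entries in an $\tilde O(\sqrt\delta)$ fraction of all positions (Theorem 12). For $\delta=0$, this is the main theorem of [6], with a short proof that needs no computer search. If instead every entry is flipped independently with a known constant probability $p<1/2$, we compute a PSC profile that agrees with the *sincere* ballots on all but an $\tilde O(\min(m,n)^{-1/4})$ fraction of the entries (Theorem 13).

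**Related Work.** For full rankings, Bredereck et al. [4] study the distance to the single-crossing domain under voter and candidate deletion. Lakhani et al. [15] study distances along a given order of the voters, as we do, and prove that the swap distance is NP-hard to compute. Faliszewski et al. [11] prove hardness without a given order. For approval ballots, Delemazure et al. [7] consider the number of flips needed to turn all ballots into intervals of a candidate axis. Once that axis is given, each ballot can be corrected separately, so the difficulty described above does not arise.

PSC profiles also appear as strongly separated set systems [16] and as ABA-free hypergraphs, which describe points and pseudolines in the plane [13]. Theorem 9 can be read as a removal lemma for these objects. The general removal lemma for ordered matrices [2] concerns inputs in which a constant fraction of the entries is wrong, whereas our bound is nearly linear at every scale.

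**Technical Overview.** We begin by erasing the entries that meet the violations. The remaining entries impose precedence constraints on the candidates. Without blanks these constraints would be transitive, but blanks can hide long cycles. In Section 3, we prove that few blanks can hide only few cycles. If no cheap cut exists, the cut-matching method of Khandekar et al. [14], in the directed form of Louis [17], provides a random walk whose endpoints are nearly independent. We show that this walk can usually be shortened to a single constraint without touching a blank. Most pairs of candidates would then be constrained in both directions, which is impossible.

This lemma gives an order of the candidates, and also a ranking that fits between the two halves of the electorate at low cost. We move every ballot to its own side of this ranking and recurse. If each move created new blanks, the losses would multiply over the levels. In Section 4, we show that randomly thresholded isotonic regression [3] creates no violations and preserves the expected number of blanks, so the losses add up instead. Its role resembles that of sorting in monotonicity testing [8]. Section 5 combines the two tools. In Section 6, we find an unknown axis by pivoting, in the spirit of [1], on a solution of the formula graph of [6].

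## 2 Preliminaries

There are $m\ge2$ candidates $C$ and $n\ge2$ voters $V$. A *profile* is a matrix $P\in\{0,1,*\}^{C\times V}$, where 1 denotes approval and $*$ is a *blank*. Entries that are not blank are *known*. To *erase* an entry is to make it blank. A voter or profile without blanks is *complete*, and we identify a complete ballot with its set of approved candidates. Voter $u$ *prefers* $a$ to $b$ if $P[a,u]=1$ and $P[b,u]=0$.

An *axis* is a linear order $\triangleleft$ on $V$. A *double crossing* consists of the six entries given by voters $u\triangleleft v\triangleleft w$ and candidates $a,b$, where $u$ and $w$ prefer $a$ to $b$ while $v$ prefers $b$ to $a$. A complete profile is *PSC along $\triangleleft$* if its ballots extend to rankings in which the order of each pair changes at most once along $\triangleleft$. Elkind et al. [9] show that this holds exactly when there is no double crossing, and that the rankings can then be computed in polynomial time (see also [6, Appendix B]). We can therefore work with ballots throughout.

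Let $<$ be a linear order on $C$. A *twist* consists of candidates $a<b$ and voters $u\triangleleft w$ such that $u$ prefers $b$ to $a$ and $w$ prefers $a$ to $b$. A profile without twists is *aligned* with $(<,\triangleleft)$.

**Lemma 1.** *A complete profile is PSC along $\triangleleft$ if and only if it is aligned with $(<,\triangleleft)$ for some $<$.*

*Proof.* Given single-crossing rankings, let $<$ list the candidates from best to worst for the first voter. A twist would make a pair change order twice. Conversely, every double crossing contains a twist. ∎

Transposing the matrix preserves twists, so the transpose of a PSC profile is PSC.

Our algorithms are randomized and run in expected polynomial time, which we abbreviate by "efficiently". Logarithms written $\log$ are to base two, and $\tilde O$ hides powers of $\log(mn)$.

## 3 Few Blanks Hide Few Cycles

Fix a profile. An *arc* from $x$ to $y$ is a triple $(x,y,\Omega)$, where $x\neq y$ are candidates and $\Omega$ is a set of one or two voters, called *witnesses*. We require all entries in $\{x,y\}\times\Omega$ to be known, and call them the entries of the arc. A set of arcs is *coherent* if it satisfies the following condition.

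> **(T)** If $(x,y,\Omega)$ and $(y,z,\Omega')$ are arcs and all entries in $\{x,z\}\times(\Omega\cup\Omega')$ are known, then there is an arc $(x,z,\Omega'')$ with $\Omega''\subseteq\Omega\cup\Omega'$.

For $x=z$, the entries in question are always known. Since there are no loops, a coherent set has no two opposite arcs. On candidates whose rows contain no blanks it is transitive, and hence acyclic. We now show that rows with few blanks can be split cheaply.

**Lemma 2.** *There is $K=O(\log^6m)$ such that the following holds for every coherent set of arcs. Let $Q$ be a set of $q\geq2$ candidates whose rows contain $\beta\ge1$ blanks. Then one can efficiently find a set $\varnothing\ne Y\subsetneq Q$ and at most*
$$4K\,\frac{\beta}{q}\,\min(|Y|,q-|Y|)$$
*entries of incomplete voters that meet every arc from $Y$ to $Q\setminus Y$.*

*Proof.* Put $\tau=K\beta/q$, write $\beta(x)$ for the number of blanks in row $x$, and consider only arcs inside $Q$.

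*Flows.* Let $H,H'\subseteq Q$ have size $\lceil q/2\rceil$ and union $Q$. Put $d=\tau(\mathbf 1_H-\mathbf 1_{H'})$. A *flow from $H$ to $H'$* is a nonnegative function on the arcs such that each $x$ has net outflow $d(x)$, and the arcs containing any given entry of an incomplete voter carry at most one unit in total.

Suppose no such flow exists. Farkas' lemma gives potentials $\varphi(x)$ and lengths $\ell(e)\ge0$ on entries, zero for complete voters, with
$$\sum_x d(x)\varphi(x)>\sum_e\ell(e).$$
Moreover, the entries of any arc from $x$ to $y$ have total length at least $\varphi(x)-\varphi(y)$. We round as in polymatroidal networks [5]. For a threshold $s$ that is not a value of $\varphi$, let $Y_s=\{x:\varphi(x)>s\}$. Let $F_s$ contain each entry $e$ whose row $x$ satisfies $|\varphi(x)-s|\le2\ell(e)$.

For an arc from $x\in Y_s$ to $y\notin Y_s$, the distances of $\varphi(x)$ and $\varphi(y)$ from $s$ add up to at most the length of the arc. The arc has at most two entries in each row, so $F_s$ meets it. Furthermore,
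$$\int|F_s|\,ds\le4\sum_e\ell(e)<4\sum_xd(x)\varphi(x)=4\int d(Y_s)\,ds.$$
Hence some $s$ satisfies $|F_s|<4d(Y_s)\le4\tau\min(|Y_s|,q-|Y_s|)$, as required.

The algorithm runs for $t=O(\log^2m)$ rounds. In each round it chooses $H,H'$ and uses linear programming to look for a flow in each direction. If one is missing, we are done. Assume for a contradiction that all $2t$ flows exist. By canceling cycles, we may take each to be acyclic.

*The walk.* For a flow $g$ from $H$ to $H'$, let $f(x)$ be the inflow at $x$, increased by $\tau$ if $x\in H$. Equivalently, it is the outflow, increased by $\tau$ if $x\in H'$. We have $\tau\le f(x)\le\tau q$. A walker *following* $g$ leaves $x$ along arc $e$ with probability $g(e)/f(x)$, and stops with the remaining probability.

Start at a uniformly random candidate in $Q$. In each round, pick one of the two flows by a fair coin. Follow it if the current candidate is among its sources, and otherwise stay. We call the path traversed in one round a *leg*, and the $t+1$ positions before, between and after the rounds *stations*.

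By induction, every station is uniform on $Q$. Indeed, if a round starts uniformly, then the walker visits $x$ while following $g$ with probability $f(x)/(2q\tau)$, and stops at each sink of $g$ with probability $1/(2q)$. It traverses a given source-to-sink path $x_0,\dots,x_L$ of $g$, with arcs $e_1,\dots,e_L$, with probability
$$\frac{\tau}{2q}\cdot\frac{g(e_1)\cdots g(e_L)}{f(x_0)\cdots f(x_L)}.$$
This expression is symmetric. Thus the walk read backwards is the walk for the reversed flows, taken in reverse order.

*Mixing.* We choose $H,H'$ as in [14, 17]. For $y\in Q$, define $\xi_y\in\mathbb R^Q$ by letting $\xi_y(x)+1/q$ be the probability that a walk started at $x$ is currently at $y$. Then $\sum_y\xi_y=0$. Let $\Psi=\sum_y\|\xi_y\|^2$, which is initially below $q$.

Let $\mu_y$ be the inner product of $\xi_y$ with a common random sign vector. By the Paley–Zygmund and Hoeffding inequalities, there is a constant $c$ such that, with constant probability,
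$$\sum_y\mu_y^2\ge\Psi/2\qquad\text{and}\qquad(\mu_x-\mu_y)^2\le c\log m\,\|\xi_x-\xi_y\|^2\quad\text{for all }x,y.$$
Resample until this holds. Let $H$ and $H'$ be the lower and upper halves of $Q$ according to $\mu$, and let $\eta$ be the median value.

A round averages the vectors by a doubly stochastic matrix. For $y\notin H\cap H'$, the new $\xi_y$ is an average of midpoints $(\xi_x+\xi_y)/2$ with $x$ in the other half. Each such $x$ has $|\mu_x-\mu_y|\ge|\mu_y-\eta|$. If $y\in H\cap H'$, then $\mu_y=\eta$. By convexity and the parallelogram law, $\Psi$ decreases by at least
$$\frac{\sum_y(\mu_y-\eta)^2}{4c\log m}\ge\frac{\sum_y\mu_y^2}{4c\log m}\ge\frac{\Psi}{8c\log m}.$$
After $t=O(\log^2m)$ rounds, $\Psi\le1/100$. The pair consisting of the first and last station is then within total variation distance $\sqrt\Psi/2\le0.05$ of uniform on $Q^2$.

Call the walk *direct* if these two stations coincide or there is an arc from the first to the last. As there are no opposite arcs, at most $3/4$ of all pairs qualify. So the walk is direct with probability at most $0.8$. We now show that it is direct with probability at least $0.9$.

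*Blanks at stations.* Fix one of the stations and condition on its value $z$. When the walker later follows a flow out of a candidate $x$, a given incomplete voter witnesses the chosen arc with probability at most $1/f(x)$. Let $h(z)$ be the conditional expectation of the sum of $1/f(x)$ over all later visits. Then row $z$ is blank at some later witness with probability at most $\beta(z)h(z)$.

Each flow contributes at most $1/(2\tau)$ to $\mathbb E\,h(z)$, so $\mathbb E\,h(z)\le t/\tau$. By Cauchy–Schwarz, the unconditional probability is at most
$$\mathbb E\min\bigl(1,\beta(z)h(z)\bigr)\le\mathbb E\sqrt{\beta(z)h(z)}\le\sqrt{\frac\beta q\cdot\frac t\tau}=\sqrt{t/K}.$$
Reading the walk backwards gives the same bound for earlier witnesses. Hence, except with probability $2(t+1)\sqrt{t/K}$, the row of every station is known at every witness of the walk.

*Blanks inside a leg.* Consider a leg $x_0,\dots,x_L$. Give $x_i$ an independent exponential clock of rate $w_i=1/f(x_i)$. For $j>i$, say that $x_i$ *sees* the arc leaving $x_j$ if its clock is the smallest among $x_i,\dots,x_j$. Define symmetrically when it sees the arc entering $x_j$ for $j<i$. A *failure* occurs if a row is blank at a witness of an arc that it sees.

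Given the leg up to $x_j$, the probability that $x_i$ fails at the next arc is at most
$$\frac{w_i}{w_i+\dots+w_j}\,\beta(x_i)\,w_j.$$
The leg has at most $q$ candidates, whose rates differ by a factor of at most $q$. Therefore
$$\sum_{j>i}\frac{w_j}{w_i+\dots+w_j}\le\ln\frac{w_i+\dots+w_L}{w_i}\le2\ln q.$$
The expected number of forward failures in one flow is thus at most
$$\sum_x\frac{f(x)}{2q\tau}\cdot\frac{\beta(x)}{f(x)}\cdot2\ln q=\frac{\ln q}{K}.$$
Summing over all flows and both directions gives $4t\ln q/K$. For $K$ a large enough multiple of $t^3$, with probability at least $0.9$ there is no failure and the rows of all stations are known at all witnesses.

*Shortening the walk.* Suppose this happens. Remove the interior candidates of each leg in decreasing order of their clocks. We maintain that consecutive remaining candidates are joined by an arc whose witnesses come from the original arcs between them.

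Suppose $y$ is removed and its current neighbors are $x$ and $z$. Either $x$ is a station, or its clock is smaller than all clocks strictly between $x$ and $z$. In the latter case it sees every original arc between $y$ and $z$. In both cases, row $x$ is known at the witnesses of the current arc from $y$ to $z$. The symmetric statement holds for $z$, so (T) gives the required arc from $x$ to $z$.

Once only stations remain, (T) applies to them as well. So the walk is direct, a contradiction. ∎

**Proposition 3.** *In a profile with $B$ blanks, one can efficiently find $O(B\log^7m)$ entries of incomplete voters that meet every cycle of a given coherent set of arcs.*

*Proof.* Starting from $Q=C$, split by Lemma 2 until every part is a singleton or has no blanks. We always use the original profile and arcs. No cycle lies inside a final part, so every cycle has an arc from $Y$ to $Q\setminus Y$ at some split.

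Charge the cost of a split equally to the blanks in $Q$. A blank that moves from a part of size $q$ to one of size $q'$ is charged at most $4K(q-q')/q\le4K\ln(q/q')$. These charges add up to at most $4K\ln m$ per blank. ∎

## 4 Moving Ballots to One Side of a Ranking

Fix an order $<$ on $C$. For complete ballots, write $U\sqsubseteq W$ if placing $U$ before $W$ creates no twist. This means that every member of $U\setminus W$ precedes every member of $W\setminus U$.

Let $\pi$ be a ranking of the candidates, and suppose it ranks $a$ above $b$. We say that $a$ *left-dominates* $b$ if $a<b$, and *right-dominates* $b$ if $b<a$. Both relations are partial orders. A *left set* contains every candidate that left-dominates one of its members. *Right sets* are defined analogously. A *top set* of $\pi$ consists of its first $i$ candidates, for some $0\le i\le m$.

**Lemma 4.** *A ballot $U$ is a left set if and only if $U\sqsubseteq T$ for all top sets $T$. A ballot $W$ is a right set if and only if $T\sqsubseteq W$ for all top sets $T$. If both hold, then $U\sqsubseteq W$.*

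*Proof.* Some top set prefers $a$ to $b$ exactly when $\pi$ ranks $a$ above $b$. This gives the first two claims. For the third, let $a<b$. If $\pi$ ranks $a$ above $b$, then $U$ does not prefer $b$ to $a$. Otherwise, $W$ does not prefer $a$ to $b$. ∎

Fix one of the two sides, and call its sets *closed*. They are preserved by unions and intersections. For $\theta\in(0,1)$, let $r_\theta(U)$ be the closed set $Z$ maximizing
$$|Z\cap U|-\theta|Z|.$$
It can be computed by a minimum cut. We disregard the finitely many $\theta$ that are fractions with denominator at most $m$. For all other $\theta$, all maximizers have the same size. Since the union of two maximizers is a maximizer, $r_\theta(U)$ is unique.

The first two parts of the next lemma are standard properties of isotonic regression. The third is specific to our setting.

**Lemma 5.** *Let $\theta$ be uniform in $(0,1)$.*

1. *The map $r_\theta$ preserves inclusion and fixes closed sets.*
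2. *We have $\mathbb E|r_\theta(U)|=|U|$ and $\mathbb E|r_\theta(U)\mathbin\triangle r_\theta(W)|\le|U\mathbin\triangle W|$.*
3. *If $U\sqsubseteq W$, then $r_\theta(U)\sqsubseteq r_\theta(W)$.*

*Proof.* Put $Z=r_\theta(U)$ and $Z'=r_\theta(W)$. Call two candidates *adjacent* if one dominates the other. If $D$ is a connected component of $Z\setminus Z'$, then both $Z\setminus D$ and $Z'\cup D$ are closed. Uniqueness of the maximizers gives
$$|D\cap U|>\theta|D|>|D\cap W|.$$
So every component of $Z\setminus Z'$ meets $U\setminus W$. Symmetrically, every component of $Z'\setminus Z$ meets $W\setminus U$.

In particular, $U\subseteq W$ implies $Z\subseteq Z'$. A closed $U$ maximizes the objective even among all sets, which completes part 1.

The optimal value is a piecewise linear function of $\theta$ with slope $-|r_\theta(U)|$. It equals $|U|$ at 0 and vanishes at 1, so $\mathbb E|r_\theta(U)|=|U|$. Both $Z$ and $Z'$ lie between $r_\theta(U\cap W)$ and $r_\theta(U\cup W)$, and part 2 follows.

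For part 3, note that if $x<y<z$ and $x,z$ are adjacent, then $y$ is adjacent to one of them, by transitivity of $\pi$. Let $D$ and $D'$ be components of $Z\setminus Z'$ and $Z'\setminus Z$. As $Z$ and $Z'$ are closed, no member of $D$ is adjacent to a member of $D'$. Hence no member of either lies between two members of the other, so one of them entirely precedes the other. Since $D$ meets $U\setminus W$ and $D'$ meets $W\setminus U$, it is $D$ that comes first. Thus $Z\sqsubseteq Z'$. ∎

We represent a ballot with blanks by a pair $U^0\subseteq U^1$, obtained by filling all blanks with 0 and with 1, respectively. To *round* it is to replace this pair by $r_\theta(U^0)\subseteq r_\theta(U^1)$. By Lemma 5, rounding preserves the expected number of blanks.

**Lemma 6.** *If two ballots have no twist, then they have none after both are rounded to the same side with the same $\theta$.*

*Proof.* Let $(U^0,U^1)$ come before $(W^0,W^1)$. Since there is no twist, some initial segment $I$ of $<$ contains $U^0\setminus W^1$ and avoids $W^0\setminus U^1$. Let $U$ agree with $U^1$ on $I$ and with $U^0$ elsewhere. Let $W$ agree with $W^0$ on $I$ and with $W^1$ elsewhere. Then $W\subseteq U$ on $I$ and $U\subseteq W$ outside $I$, so $U\sqsubseteq W$. By Lemma 5, the sets $r_\theta(U)\sqsubseteq r_\theta(W)$ are completions of the rounded ballots. ∎

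## 5 Repair Along a Given Axis, the Main Result

To use rounding, we need a ranking that the ballots almost respect already. Consider an aligned profile, and cut the axis into an initial part $L$ and a final part $R$. Introduce a *cut arc* $(x,y,\{u\})$ whenever $u$ prefers $x$ to $y$ and either

- $u\in L$ and $y<x$, or
- $u\in R$ and $x<y$.

A complete ballot placed at the cut creates no twist exactly when it contains the tail of every cut arc whose head it contains.

**Lemma 7.** *The cut arcs of an aligned profile are coherent.*

*Proof.* Let $u$ witness an arc from $x$ to $y$ and $v$ an arc from $y$ to $z$, with all their entries on $x,y,z$ known.

Suppose $u$ and $v$ are on the same side. Then $y$ lies between $x$ and $z$ in the order $<$. If neither voter prefers $x$ to $z$, their entries on $(x,y,z)$ are $(1,0,1)$ and $(0,1,0)$. This gives a twist whichever voter comes first. So one of them witnesses an arc from $x$ to $z$.

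Otherwise, either $u\triangleleft v$ and $y<x,z$, or $v\triangleleft u$ and $y>x,z$. In both cases, a candidate in $\{x,z\}$ approved by $u$ but not by $v$ would form a twist with $y$. Hence both voters approve $x$ and neither approves $z$. In particular $x\ne z$, and the voter on the appropriate side witnesses an arc from $x$ to $z$. ∎

**Proposition 8.** *Given an aligned profile with $B$ blanks, one can efficiently compute a complete profile aligned with the same orders that changes $O(B\log^7m\log n)$ known entries in expectation. Complete ballots are not changed.*

*Proof.* We measure the cost of each output ballot as its distance from $U^0$, which bounds the number of known entries changed. Suppose all blanks lie in a block of $s$ consecutive voters. We prove the bound $O(B\log^7m)\cdot(1+\lceil\log s\rceil)$ by induction on $s$.

If $s=1$, remove this voter and cut the axis at her position. The other voters are complete, so their cut arcs are transitive. Add to $U^0$ the tails of all arcs with head in $U^0$. By transitivity, the resulting ballot creates no twist. Only blank entries were added, because the input is aligned, so the cost is at most $B$.

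If $s>1$, cut the axis in the middle of the block. By Lemma 7 and Proposition 3, a set $F$ of $O(B\log^7m)$ entries of incomplete voters meets all cycles of cut arcs. Let $\pi$ rank the tail of each arc avoiding $F$ above its head. Draw $\theta$ uniformly, round the ballots in $L$ to left sets, and round those in $R$ to right sets.

To bound the cost, consider a voter with $\beta_u$ blanks and $f_u$ entries in $F$. Among her known entries outside $F$, no disapproved candidate dominates an approved one, since $\pi$ respects the corresponding arc. Hence some closed set $Z$ agrees with all these entries, and $|Z\mathbin\triangle U^0|\le\beta_u+f_u$. By Lemma 5,
$$\mathbb E|r_\theta(U^0)\mathbin\triangle U^0|\le\mathbb E|r_\theta(U^0)\mathbin\triangle r_\theta(Z)|+|Z\mathbin\triangle U^0|\le2(\beta_u+f_u).$$
The step therefore costs $O(B\log^7m)$ in expectation. Complete ballots are already closed and stay unchanged.

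Now append the top sets of $\pi$ to $L$ as complete dummy voters, and prepend them to $R$. Top sets are nested, so by Lemmas 4 and 6 both new profiles are aligned. Together they have $B$ blanks in expectation. Complete them recursively.

The dummies do not change. By Lemma 4, the final ballots of $L$ are thus left sets, those of $R$ are right sets, and there is no twist between the two parts. Each level of the recursion adds only $m+1$ dummies to a subproblem, so the running time is polynomial. ∎

It remains to dispense with the order of the candidates.

**Theorem 9.** *Given an axis and a profile with $B$ blanks and no double crossing, one can efficiently compute a complete profile that is PSC along this axis and changes $O(B\log^{14}m\log n)$ known entries.*

*Proof.* Introduce an arc $(x,y,\{u,w\})$ whenever $u\triangleleft w$, voter $u$ prefers $x$ to $y$, and voter $w$ prefers $y$ to $x$. We check (T). Let a second arc, from $y$ to $z$, have witnesses $u'\triangleleft w'$, with all relevant entries known. The voters $u$ and $u'$ are distinct, as they differ on $y$.

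If $u\triangleleft u'$, then $u$ disapproves $z$, or else $u,u',w'$ would form a double crossing on $y,z$. If $u'\triangleleft u$, then $u'$ approves $x$, or else $u',u,w$ would form one on $x,y$. So the earlier of $u,u'$ prefers $x$ to $z$. Symmetrically, the later of $w,w'$ prefers $z$ to $x$. These two voters witness the required arc.

By Proposition 3, erasing $O(B\log^7m)$ entries makes the arcs acyclic. Let $<$ be a topological order of the remaining arcs. The resulting profile is aligned with $(<,\triangleleft)$, and Proposition 8 gives the stated bound in expectation. Repeating until the cost is at most twice this bound takes at most two attempts on average. ∎

**Theorem 10.** *Given complete approval ballots and an axis, let $\mathrm{OPT}$ be the least number of entries whose change makes the ballots PSC along this axis. One can efficiently find $O(\mathrm{OPT}\cdot\log^{14}m\log n)$ such changes, together with single-crossing rankings that induce the corrected ballots.*

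*Proof.* While there is a double crossing, erase its six entries. Suppose this happens $\nu$ times. The erased double crossings are disjoint, and every solution changes an entry in each of them, so $\nu\le\mathrm{OPT}$. Apply Theorem 9 with $B=6\nu$, and compute the rankings as in [9]. ∎

By transposition, we may be given an order $<$ of the candidates instead. We then approximate, within a factor $O(\log^{14}n\log m)$, the distance to the nearest profile that is aligned with $(<,\triangleleft)$ for some axis $\triangleleft$.

## 6 The Case of an Unknown Axis

### 6.1 Missing Entries

A *guide* for a profile is a tournament $\to$ on the voters with the following property.

> **(G)** If $u$ and $u'$ prefer $a$ to $b$, and $w$ prefers $b$ to $a$, then $u\to w$ if and only if $u'\to w$.

These are the equations encoded by the formula graph of [6]. They are parity constraints, so a guide can be found in polynomial time if one exists. If the profile has a PSC completion, its axis is a guide. Other guides, however, may contain cycles.

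**Lemma 11.** *Suppose a profile with $\delta mn$ blanks has a guide. Then one can efficiently find an axis and erase $O(\sqrt\delta\,mn\log^2n)$ entries so that no double crossing remains.*

*Proof.* If $\delta>0$, draw $s=\lceil\delta^{-1/2}\rceil$ candidates independently to form a set $S$, and put $k=(m/s)\ln(4n^2)$. Call a voter *good* if she has no blank in $S$. By Markov's inequality and a union bound, with probability at least $1/2$ both of the following hold:

- At most $8\sqrt\delta\,n$ voters are not good.
- Every set $\{a:P[a,u]=*\}$ or $\{a:P[a,u]=1,\ P[a,v]=0\}$ that avoids $S$ has size at most $k$.

Resample until they do. If $\delta=0$, take $S=C$ and $k=0$. Erase the ballots of all voters who are not good, and place these voters last.

We order the good voters recursively. All comparisons below refer to the original profile. Given a set $X$ and a pivot $v\in X$, compare each other voter $u\in X$ with $v$ on $S$. Call $u$ *high* if her ballot contains that of $v$ and *low* if it is contained in it, breaking ties by voter index. If the two are incomparable, call $u$ *left* if $u\to v$ and *right* otherwise. Place the parts in the order left, high, $v$, low, right, and recurse on each.

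The step at $X$ erases the following entries of each $u\in X\setminus\{v\}$:

- those in rows where $v$ is blank;
- if $u$ is high, her zeros in rows where $v$ has a one;
- if $u$ is low, her ones in rows where $v$ has a zero.

These are at most $2k$ entries per voter, and none lies in a row of $S$. A known entry is *intact at $X$* if this step does not erase it.

Each of the four relations between $u$ and $v$ is antisymmetric. For an antisymmetric relation, $j$ pivots have on average at most $|X|-(j+1)/2$ related voters, so fewer than $|X|/5$ pivots have more than $0.9|X|$. We can thus choose $v$ so that all four parts have size at most $0.9|X|$. The recursion has depth $O(\log n)$, which gives the bound on erased entries.

Call $u\triangleleft w$ *reversed* if $w\to u$. The following arguments are symmetric under exchanging 0 and 1, and under reversing both the axis and the guide.

*Claim A. Let a reversed pair $u\triangleleft w$ be separated at $X$ by pivot $v$. Suppose $u$ prefers $a$ to $b$ and $w$ prefers $b$ to $a$, with these four entries intact at $X$. Then $u$ is left and $w$ is right. Moreover, $v$ has the same value $\gamma$ on $a$ and $b$, and some $c\in S$ has value $\gamma$ for $u$ and $w$ but not for $v$.*

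The pivot is known on $a$ and $b$. If it agrees with $u$ there, then $w$ is neither high nor low, since her entries are intact. So $w$ is right, and (G) turns $v\to w$ into $u\to w$, a contradiction. Likewise, $v$ does not agree with $w$. Hence $v$ has one value $\gamma$ on both rows, say $\gamma=0$.

Now neither $u$ nor $w$ is low. They lie in different parts, so $u$ is left or $w$ is right; say the former. Choose $c\in S$ approved by $v$ but not by $u$. If $w$ approved $c$, then (G) for $c,a$ would turn $u\to v$ into $u\to w$. So $w$ disapproves $c$. She is therefore not high, and must be right.

*Claim B. In this situation, let a good voter $u'$ agree with $u$ on $a,b$. Then $u'$ agrees with $u$ on $c$, and $u'\to v$. If $u'\in X$ and her entries on $a,b$ are intact at $X$, then $u'$ is left. The mirrored statement holds for voters agreeing with $w$.*

Again let $\gamma=0$. By (G), $w\to u'$. If $u'$ approved $c$, then (G) for $c,b$ would turn $v\to w$ into $u'\to w$. So she does not, and (G) for $a,c$ gives $u'\to v$. Under the additional assumptions, row $c$ shows that $u'$ is not high, and row $a$ shows that she is not low.

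Finally, suppose a double crossing $u\triangleleft w\triangleleft u'$ on $a,b$ survives all erasures. By (G), one of its two consecutive pairs is reversed; say $u\triangleleft w$. Take $X,v,c$ from Claim A, with $\gamma=0$. Since $u'$ comes after $w$, Claim B shows that $u'\notin X$. Thus $u'$ comes after all of $X$, and $v\triangleleft u'$ is reversed.

Let $X'$ be the step that separates $u'$ from $X$. Voters $u$ and $u'$ prefer $a$ to $c$, while $v$ prefers $c$ to $a$. These six entries are intact at $X'$. For row $c$, this holds because $c\in S$. In row $a$, the entries of $u$ and $u'$ survive by assumption. That of $v$ is intact because $v$ and $w$ lie in the same part at $X'$ and have the same value on $a$.

Applying both claims at $X'$ shows that $u'$ and $u$ are both right. This contradicts their separation at $X'$. ∎

**Theorem 12.** *Let a profile with $\delta mn$ blanks have a PSC completion or, more generally, a guide. Without being given any order, one can efficiently compute an axis and a profile that is PSC along it and changes $O(\sqrt\delta\,mn\log^{14}m\log^3n)$ known entries.*

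*Proof.* Combine Lemma 11 with Theorem 9. ∎

For $\delta=0$, this says that a complete profile is PSC exactly when it has a guide. In particular, the test for monochromatic cycles in [6] can be omitted.

### 6.2 Random Errors

To handle noise, we average over similar candidates, as in neighborhood smoothing [18], and leave an entry blank when the average is inconclusive. Some of the remaining entries may be wrong. Nevertheless, the sincere axis will still be a guide.

**Theorem 13.** *Fix a known constant $0<p<1/2$. Let $P^\star$ be a PSC profile, and flip each entry independently with probability $p$. From the flipped ballots alone, one can efficiently compute a PSC profile that, with probability at least $1-1/(mn)$, differs from $P^\star$ in an $\tilde O(\min(m,n)^{-1/4})$ fraction of the entries. If an axis of $P^\star$ is given, the fraction is $\tilde O(\min(m,n)^{-1/2})$.*

*Proof.* We first produce two independent noisy copies of $P^\star$. Choose $p'<1/2$ with $p'^2/(p'^2+(1-p')^2)=p$. For each observed bit, output a uniformly random pair of unequal bits with probability $2p'(1-p')$. Otherwise, output the observed bit twice. The two outputs are independent, and each is wrong with probability $p'$.

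Let $g$ be a large enough multiple of $\log(mn)$. We may assume $m>g$, as the bounds are otherwise trivial. Write $d(a,b)$ for the Hamming distance between rows of $P^\star$, and $\rho(a)$ for the distance from row $a$ to its $g$-th nearest other row. We claim that
$$\sum_a\rho(a)=\tilde O(n\sqrt m).$$

The transpose of $P^\star$ is PSC. Restricted to any $t$ voters, the rows are therefore top sets of a single-crossing sequence of rankings of $t$ items. Such a sequence can be traversed by at most $\binom t2$ adjacent swaps, each creating one new top set. So there are at most $\binom t2+t+1\le2t^2$ distinct restrictions.

By random sampling, some set of at most $t$ voters distinguishes all rows at distance more than $2n\ln m/t$. Hence at most $2gt^2$ candidates have $\rho(a)>2n\ln m/t$. Summing over the powers of two $t$ up to $\sqrt m$ proves the claim.

Let $N(a)$ consist of the $g$ other rows nearest to $a$ in the first copy. The distance between distinct rows $a,b$ in this copy has mean $2p'(1-p')n+(1-2p')^2d(a,b)$. By Hoeffding's inequality, with high probability all $a$ and all $b\in N(a)$ satisfy $d(a,b)\le\rho(a)+\tilde O(\sqrt n)$.

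Use the second copy to estimate, for each $a$ and $u$, the fraction of $N(a)$ that $u$ sincerely approves. With high probability, all estimates are correct within $1/20$. The constants can be chosen so that the two events together fail with probability at most $1/(mn)$.

Set $P[a,u]=1$ if the estimate exceeds $4/5$, set it to 0 if the estimate is below $1/5$, and leave it blank otherwise. This entry is known and correct whenever all of $N(a)$ sincerely agree with $a$ at $u$. The number of blank or wrong entries is thus at most
$$\sum_a\sum_{b\in N(a)}d(a,b)=\tilde O(n\sqrt m+m\sqrt n).$$

A known entry $P[a,u]$ equals the sincere value of more than $3/4$ of $N(a)$. Any three known entries of a row of $P$ therefore occur together in some row of $P^\star$. Consequently, every instance of (G) for $P$ is also one for $P^\star$. An axis of $P^\star$ is thus a guide for $P$, and $P$ has no double crossing along it. Theorems 12 and 9 now give the two bounds. In the unlikely event that their assumptions fail, we output the all-zero profile. ∎

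## 7 Conclusions and Future Work

Along a given axis, the distance from approval ballots to the PSC domain is determined, up to a polylogarithmic factor, by the largest number of disjoint double crossings. A correction of this size can be found efficiently. We made no attempt to optimize the exponents, and we do not know whether a constant factor is possible.

The main open question is whether a polylogarithmic approximation exists when no order is given. By Theorem 9, it would suffice to find an axis that approximately minimizes the number of entries needed to meet all double crossings.

The best error rate under random noise is also open. For $m=n$, it cannot be below order $n^{-2/3}$. There are arrangements of $n$ points and $n$ lines with $\Omega(n^{4/3})$ incidences, and the argument in Appendix A shows that the entries at these incidences can be chosen freely. A similar idea is used for counting in [12].

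## References

1. Ailon, N., Charikar, M., Newman, A.: Aggregating inconsistent information: Ranking and clustering. J. ACM 55(5) (2008)
2. Alon, N., Ben-Eliezer, O., Fischer, E.: Testing hereditary properties of ordered graphs and matrices. In: FOCS (2017)
3. Barlow, R.E., Bartholomew, D.J., Bremner, J.M., Brunk, H.D.: Statistical Inference Under Order Restrictions. Wiley (1972)
4. Bredereck, R., Chen, J., Woeginger, G.J.: Are there any nicely structured preference profiles nearby? Math. Soc. Sci. 79 (2016)
5. Chekuri, C., Kannan, S., Raja, A., Viswanath, P.: Multicommodity flows and cuts in polymatroidal networks. SIAM J. Comput. 44(4) (2015)
6. Constantinescu, A., Wattenhofer, R.: Recovering single-crossing preferences from approval ballots. arXiv:2310.03736 (2023)
7. Delemazure, T., Dong, C., Peters, D., Tydrichová, M.: Comparing ways of obtaining candidate orderings from approval ballots. arXiv:2405.04525 (2024)
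8. Dodis, Y., Goldreich, O., Lehman, E., Raskhodnikova, S., Ron, D., Samorodnitsky, A.: Improved testing algorithms for monotonicity. In: RANDOM (1999)
9. Elkind, E., Faliszewski, P., Lackner, M., Obraztsova, S.: The complexity of recognizing incomplete single-crossing preferences. In: AAAI (2015)
10. Elkind, E., Lackner, M.: Structure in dichotomous preferences. In: IJCAI (2015)
11. Faliszewski, P., Jabrocki, J., Kaźmierowski, S., Pekárková, K., Schierreich, Š., Schlotter, I.: Nearly group-separable elections. arXiv:2609.33535 (2026)
12. Fox, J., Pach, J., Suk, A.: Enumeration of intersection graphs of x-monotone curves. In: Graph Drawing (2024)
13. Keszegh, B., Pálvölgyi, D.: An abstract approach to polychromatic coloring: Shallow hitting sets in ABA-free hypergraphs and pseudohalfplanes. J. Comput. Geom. 10(1) (2019)
14. Khandekar, R., Rao, S., Vazirani, U.: Graph partitioning using single commodity flows. J. ACM 56(4) (2009)
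15. Lakhani, F., Peters, D., Elkind, E.: Correlating preferences and attributes: Nearly single-crossing profiles. In: IJCAI (2019)
16. Leclerc, B., Zelevinsky, A.: Quasicommuting families of quantum Plücker coordinates. In: Kirillov's Seminar on Representation Theory. AMS (1998)
17. Louis, A.: Cut-matching games on directed graphs. arXiv:1010.1047 (2010)
18. Zhang, Y., Levina, E., Zhu, J.: Estimating network edge probabilities by neighbourhood smoothing. Biometrika 104(4) (2017)

## A Hardness of Exact Repair

**Theorem 14.** *Given complete approval ballots and an axis, it is NP-hard to compute the least number of entries whose change makes the ballots PSC along this axis.*

*Proof.* We reduce from Vertex Cover. Let $G$ have vertices $1,\dots,r$ with degrees $d_i\ge1$, and put $p_i=(i,i^2)$. For each edge $ij$, take the *chord* through $p_i$ and $p_j$. For each $i$, take a *private line* of slope $3r$ through $p_i$. It is steeper than all chords and contains no other $p_j$.

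Sort the lines by increasing slope, and replace each by consecutive candidates. The chord of $e=ij$, where $i<j$, gives candidates $e_j<e_i$, attached to $p_j$ and $p_i$ respectively. The private line of $i$ gives $d_i-1$ candidates attached to $p_i$.

For each candidate $c$, create a voter $v_c$ at the point to which $c$ is attached. She approves $c$ and all candidates whose line passes strictly above her point. Order the voters by their points from left to right. Within a point, put the voters of private candidates first and those of chord candidates second, each group in the order $<$.

Consider a twist on $a<b$ and $u\triangleleft w$. At the point of $u$, line $a$ is weakly below the point and line $b$ is weakly above it. At the point of $w$, the reverse holds. Since the slope of $b$ is at least that of $a$, both lines contain both points. So the two lines or the two points coincide, and the two approvals in the twist are entries of the form $(c,v_c)$.

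The twists therefore correspond to the edges of a graph $G'$ on the candidates. It joins $e_i$ to $e_j$ for each edge $e=ij$, and joins every private candidate at $p_i$ to every chord candidate at $p_i$. Setting $(c,v_c)$ to zero for all $c$ in a vertex cover of $G'$ removes these twists and, by the same argument, creates none. Conversely, any repair must change an entry of every twist, and an entry $(c,v_{c'})$ with $c\ne c'$ lies in at most one. So the least number of changes that align the profile with $(<,\triangleleft)$ is the vertex cover number $\mathrm{vc}(G')$.

A cover of $G'$ contains all $d_i-1$ private candidates or all $d_i$ chord candidates at $p_i$. If it contains any chord candidate there, it spends at least $d_i$ and may as well take exactly the chord candidates. Hence
$$\mathrm{vc}(G')=\sum_i(d_i-1)+\mathrm{vc}(G).$$

It remains to force the order $<$. Before all voters, add $m+1$ copies of each ballot that is an initial segment of $<$. After all voters, add $m+1$ copies of each final segment. These ballots take part in no twist, before or after the repair above. After at most $m$ changes, an unchanged copy of each remains, so $<$ is the only order with which the profile can be aligned. Since $\mathrm{vc}(G')\le m$, Lemma 1 shows that the optimum equals $\mathrm{vc}(G')$. ∎
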